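# How to Drive Permutation MCMC with Weyl Sequences, with a Deterministic Form of the Random Mean Ergodic Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a Markov chain is simulated by invertible maps, using an auxiliary variable $u$ to which the numbers $s_0,s_1,\ldots$ of a stream are added modulo one. Neal (2012) asked which non-random streams give correct time averages. I show that some streams far too regular for ordinary MCMC do so. Take any finite irreducible chain, use the update whose only auxiliary variable is $u$, and let $u_0$ be uniform. Time averages then converge in probability when $s_m=\alpha m$, for every irrational $\alpha$. A polynomial stream works for all such chains if and only if one of its non-constant coefficients is irrational. Any stream at all works once a single uniform random number is added to all its terms. For Neal's finite permutations, a rounded version of the linear stream gives convergence from every initial state. For ergodic chains on general state spaces, simulated by measure-preserving maps, a stream formed from the leading binary digit of $\alpha m^2$ mod 1 gives convergence in mean from a stationary start. This last result comes from a mean ergodic theorem for arbitrary non-commuting unitary operators applied in an explicit order of zero entropy. The error bounds are logarithmic or weaker, so the results concern correctness rather than speed.

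## 1 Introduction

Ordinary MCMC demands a great deal of the numbers that drive it. Chentsov (1967) showed that a stream must be *completely uniformly distributed* (CUD) if it is to simulate all finite chains correctly. That is, its overlapping blocks of every length must be equidistributed. The theory of quasi-Monte Carlo for MCMC is built on this condition, together with coupling or contraction assumptions when the state space is continuous (Chen, Dick, and Owen, 2011). The simplest quasi-random sequence, $\alpha m$ mod 1, fails the condition already for blocks of length two.

Neal (2012) and Murray and Elliott (2012) found ways of simulating a chain under which every stream leaves the target distribution invariant. Invariance does not make time averages converge, however. Neal's experiments showed some deterministic streams succeeding and others failing, and he asked for a theory that would tell them apart, mentioning quasi-random numbers in particular. Both papers suggest inserting random numbers from time to time to secure ergodicity. Recent guarantees for related variational methods either use a stored independent random stream or assume ergodicity (Xu and Campbell, 2025).

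In this paper, I show that for finite chains a much weaker condition than CUD suffices. The blocks of the stream need be equidistributed in only one direction, that of adding the same constant to every entry. This covers $\alpha m$ for every irrational $\alpha$, and it settles the question for polynomial streams. The result rests on an error bound, uniform over all streams, that holds once one random offset is added. The same method gives an explicit stream for general state spaces, with no coupling, contraction or spectral gap assumption.

The closest earlier work I know of lies in ergodic theory. Athreya and Boshernitzan (2013) studied a periodic sequence of interval exchanges interleaved with rotations. They glued cylinders into a closed flat surface and applied the theorem of Kerckhoff, Masur, and Smillie (1986), obtaining unique ergodicity for almost every angle. I use their gluing construction. Their argument needs a fixed closed surface, however, and hence a periodic stream, and no periodic stream works for all chains. In its place I use the isometry between the two Cauchy–Riemann operators of a flat surface, and its resolvent, which Forni (1997, 2007) introduced to solve cohomological equations.

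Universal orders for multiplying group elements or unitary operators go back to Veech (1971), who built them from normal numbers, and to Losert and Rindler (1978). The new feature of the order found here is that it comes from a quadratic polynomial and has only polynomially many blocks of each length.

Sections 2 to 4 state the results for increasingly general state spaces, and Section 5 states the estimate behind them. The main proofs are in the appendices.

## 2 A non-random stream for a uniform distribution

Let $T$ be an irreducible transition matrix on $\mathcal X=\{0,\ldots,M-1\}$, with invariant distribution $\pi$ and reversal $\widetilde T(x,x')=\pi(x')T(x',x)/\pi(x)$. Let $\gamma>0$ be one minus the second largest eigenvalue of $(T+\widetilde T)/2$. Put $F(x,x')=\sum_{x''<x'}T(x,x'')$, and define $\widetilde F$ from $\widetilde T$ in the same way.

Given $(x_m,u_m)\in\mathcal X\times[0,1)$, the next state is determined by

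$$F(x_m,x_{m+1})\ \le\ u_m\ <\ F(x_m,x_{m+1})+T(x_m,x_{m+1}), \tag{1}$$

$$u_{m+1}=s_m+\widetilde F(x_{m+1},x_m)+\frac{\pi(x_m)}{\pi(x_{m+1})}\big(u_m-F(x_m,x_{m+1})\big)\pmod 1 . \tag{2}$$

For each $s_m$, this is a bijection preserving the product of $\pi$ and the uniform distribution. We estimate $\pi(f)$ by $\bar f_n=n^{-1}\sum_{m<n}f(x_m)$.

Suppose first that $\pi$ is uniform and that the transition probabilities, $u_0$, and the $s_m$ are all multiples of $1/Q$. After multiplication by $Q$, equations (1) and (2) are then the finite permutation of Neal (2012, Section 2). Call $\alpha$ *badly approximable* if $\inf_{q\ge1}q\,\mathrm{dist}(q\alpha,\mathbb Z)>0$, as is true of $\sqrt2$. Throughout, $n\ge3$.

**Theorem 1.** *In this setting, let $\alpha$ be irrational, and let*

$$s_m=\big(\lfloor Q\alpha(m+1)^2\rfloor-\lfloor Q\alpha m^2\rfloor\big)/Q \pmod 1. \tag{3}$$

*Then $\bar f_n\to\pi(f)$ for every $f$ and each of the $MQ$ initial states. If $\alpha$ is badly approximable, the root mean square error over these initial states is at most*

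$$C_\alpha\,\big(Q\,\mathrm{Var}_\pi(f)/\gamma\big)^{1/2}\,(\log n)^{-1/8},$$

*where $C_\alpha$ depends only on $\alpha$.*

Nothing here is random, and the bound does not involve the number of states. Neal's reduction of a chain with rational probabilities to one with a uniform distribution (his equations (6) and (7)) extends the convergence statement to all irreducible chains with rational probabilities.

## 3 Generalization to non-uniform distributions and other streams

Now let $T$ have arbitrary real entries. Equations (1) and (2) are then the discrete update of Murray and Elliott (2012). They preserve volume in Neal's sense if his variable $y^*/\pi(x)$ is carried along unchanged. Neal's own update for this case exchanges information between $u$ and $y^*$, and is treated in the next section.

Call a stream *universal* if $E|\bar f_n-\pi(f)|\to0$ under (1) and (2) for every finite irreducible chain, every $f$, and every $x_0$, when $u_0$ is uniform. Write $e(t)$ for the standard character of $\mathbb R/\mathbb Z$.

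**Theorem 2.**

*(a) For every finite irreducible chain and every $f$, there is a constant $C_{T,f}$ with the following property. Let $b_0,b_1,\ldots$ be any real numbers, and let $s_m=b_m+\theta$, where $\theta$ and $u_0$ are independent and uniform on $[0,1)$. Then for every $x_0$,*

$$E|\bar f_n-\pi(f)|\le C_{T,f}\,(\log\log n)^{-1/2}.$$

*(b) A non-random stream is universal if, for every $L$ and all integers $k_0,\ldots,k_{L-1}$ with non-zero sum,*

$$\frac1n\sum_{m<n}e(k_0s_m+\cdots+k_{L-1}s_{m+L-1})\to0. \tag{4}$$

*(c) A stream given by a real polynomial in $m$ is universal if and only if some non-constant coefficient is irrational. No periodic stream is universal.*

By Weyl's criterion, a stream is CUD when (4) holds for every non-zero integer vector. Part (b) drops all vectors whose entries sum to zero, so it requires no equidistribution of the differences $s_{m+1}-s_m$. For $s_m=\alpha m$, these differences are constant.

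For $s_m=\theta+\alpha m$, convergence also holds for almost every $(\theta,u_0)$. Birkhoff's theorem, applied to the measure-preserving map on $(s_m,x_m,u_m)$, gives a limit, and part (a) identifies it.

## 4 Generalization to arbitrary state spaces

The random ergodic theorem (Kakutani, 1951) concerns measure-preserving maps applied in an independent random order. Its mean version remains true for an explicit order. Write $\{t\}$ for the fractional part of $t$.

**Theorem 3.** *Let $V_0,\ldots,V_{Q-1}$ be unitary operators on a Hilbert space, and let $\Pi$ be the orthogonal projection onto their common fixed vectors. Let $\alpha$ be irrational, and let $c_m=\lfloor Q\{\alpha m^2\}\rfloor$. Then for every $f$,*

$$\frac1n\sum_{m<n}V_{c_0}V_{c_1}\cdots V_{c_{m-1}}f\ \to\ \Pi f \quad\text{in norm.} \tag{5}$$

*Suppose also that $\alpha$ is badly approximable and that $|\langle\xi,f\rangle|^2\le S^2Q^{-1}\sum_c\|\xi-V_c\xi\|^2$ for all $\xi$. Then the average in (5) has norm at most $C_\alpha Q^{1/2}S(\log n)^{-1/8}$.*

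A block of $L$ consecutive $c_m$ is determined by the position of $(\alpha m^2,2\alpha m)$ among $QL$ closed lines on the torus, any two of which cross fewer than $L$ times. So only $O(Q^2L^3)$ of the $Q^L$ possible blocks occur.

To apply this to MCMC, let $(\Omega,\mu)$ be an extended state space in which $x$ has distribution $\pi$, and $u$ is uniform and independent of the other coordinates. Suppose a transition has the form $R_s\sigma$, where $\sigma$ is a measure-preserving bijection and $R_s$ adds $s$ to $u$ modulo one. Suppose also that independent uniform $s_m$ make $x_1,x_2,\ldots$ a Markov chain with kernel $T$.

Neal's maps (22)–(24), (28)–(32), and (38)–(41) have this form. In the last, his second stream does not affect $x$ and may be set to zero. A systematic scan is included by making the scan position part of $x$.

**Corollary.** *Let $\alpha$ and $\beta$ be irrational, and let*

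$$s_m=\beta\,\lfloor 2\{\alpha m^2\}\rfloor. \tag{6}$$

*For every $f\in L^1(\mu)$, the time averages of $f$ converge in $L^1(\mu)$ to the same limit as with an independent uniform stream. If $T$ is ergodic (its invariant functions are constant) and $f$ depends only on $x$, this limit is $\pi(f)$.*

Convergence in probability follows for any initial distribution that has a density with respect to $\mu$.

## 5 The estimate behind these results

Let $Z$ be a disjoint union of circles $\mathbb R/\pi(x)\mathbb Z$, one for each $x\in\mathcal X$, so that its total length is one. Write $x(z)$ for the circle containing $z$, and let $R_s$ rotate circle $x$ by $s\pi(x)$.

Divide $Z$ into $N$ half-open arcs, and let $\sigma$ be a bijection of $Z$ that translates each of them onto an arc. Let $U(z)$ be a unitary operator on a separable complex Hilbert space $\mathcal H$, constant on each of the $N$ arcs. Given real numbers $b_m$ and a function $f:\mathcal X\to\mathcal H$, put

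$$z_{m+1}=R_{b_m+\theta}\,\sigma z_m,\qquad W_m=U(z_0)\cdots U(z_{m-1}),\qquad A_n=\frac1n\sum_{m<n}W_mf(x(z_m)).$$

For $\xi:\mathcal X\to\mathcal H$, define

$$\mathcal E(\xi)=\int_Z\|\xi(x(z))-U(z)\,\xi(x(\sigma z))\|^2dz .$$

Let $\|f\|_*$ be the smallest constant for which $|\sum_x\pi(x)\langle\xi(x),f(x)\rangle|\le\|f\|_*\,\mathcal E(\xi)^{1/2}$ for all $\xi$.

**Theorem 4.** *Let $z_0\in Z$ and $\theta\in[0,1)$ be independent and uniform, and suppose $\|f\|_*<\infty$. The following bounds hold for every sequence $(b_m)$.*

*(a) With $C'$ depending only on $\pi$ and $N$,*

$$E\|A_n\|\le C'(\|f\|_*+\|f\|_\infty)(\log\log n)^{-1/2}.$$

*(b) If $Z$ is one circle divided into $Q$ equal arcs and $\sigma$ is the identity, then with $C$ an absolute constant,*

$$E\|A_n\|\le C\,Q^{1/2}\|f\|_*(\log n)^{-1/8}.$$

The idea of the proof is as follows. The numbers $b_m$ are built into a flat surface, on which runs with offset $\theta$ are straight lines of slope $\theta$. A large $A_n$ yields a function that is constant along these lines and correlates with $f$. Among about $\log n$ transverse scales, this function can oscillate substantially at only a few. Smoothing it at a typical scale therefore gives a function with small energy, in a metric stretched to suit that scale. On the other hand, the correlation of any function with $f$ is bounded in terms of its energy. The constant in this bound is a positive harmonic function of the metric, so stretching cannot make it large on average over $\theta$.

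## 6 Application to parallel simulation and importance sampling

Neal proposed running many chains from one stream. The Corollary applies to a product of copies of $\Omega$, with $\sigma$ and $R_s$ acting on all copies at once, since its first assertion needs only that $R_s$ be a continuous measure-preserving circle action. Every joint time average of the parallel chains thus has the same limit under (6) as under a shared random stream. In this sense, replacing the random stream by (6) creates no new long-run dependence between chains.

In Neal's improved importance sampler, a point drawn from an initial distribution is inserted at a time chosen uniformly from $0,\ldots,n-1$, and is then carried forward to time $n-1$. Suppose the initial distribution has density $r(x)$ with respect to $\mu$, and $T$ is ergodic. Because the maps preserve $\mu$, the output density at the endpoint of a trajectory is the average $\bar r_n$ along that trajectory. The total variation distance to $\mu$ is therefore $\frac12E|\bar r_n-1|$, which tends to zero under (6). This does not by itself bound the variance of the weights.

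## 7 What randomness is still good for

Theorem 2(c) does not extend to continuous Gibbs sampling. For the uniform distribution on $[0,1)^3$, Neal's update puts $u_m$ in the current coordinate and sets $u_{m+1}$ to $s_m$ plus the displaced value. Hence $u_{m+4}=u_m+s_{m+3}$ modulo one. If $s_m=\alpha m$, then $u_m-2u_{m+1}+u_{m+2}$ has period four, and the states visited lie on finitely many planes. Some other stream, such as (6), is needed.

The logarithm in Theorem 4(b) also cannot be removed. Take $\mathcal H=\mathbb C$, $f=1$, $b_m=0$, and $U=e^{\pm i\delta}$ on the two halves of the circle. Then $W_m=e^{i\delta S_m}$, where $S_m$ is the difference between the numbers of visits to the two halves. Kesten (1960, 1962) proved that $S_m/\log m$ converges in distribution to a Cauchy law.

If $\delta=c/\log n$ with $c$ small, it follows that $E\cos(\delta S_m)\ge1/2$ for all $m<n$. So $E|A_n|\ge1/2$, although $\|f\|_*=O(\log n)$. The best exponent in Theorem 4(b) therefore lies between $1/8$ and $1$. Independent random numbers would need only of order $\delta^{-2}$ steps in this example, so they can be exponentially faster.

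I have not determined the best exponent, or the true rates for the streams $\alpha m$, (3), and (6), which may be much better than my bounds. I have not shown that (4) is necessary outside the polynomial case. Nor do these results explain the gains in efficiency that Neal observed with some constant streams.

## Appendix A: Proof that correlation with $f$ is controlled by energy in most directions

Here and below, $C$ denotes an absolute constant that may change from line to line. Inner products are linear in the first argument.

For $m=0,\ldots,n-1$, let *strip* $m$ be a copy of $\{(z,r):z\in Z,\ 0\le r\le\pi(x(z))\}$. It consists of $M$ cylinders, each as high as its circumference. Glue each arc at the top of strip $m$ to the bottom of strip $m+1$ by $R_{b_m}\sigma$. The resulting surface does not depend on $\theta$. Integrals over it use $dz\,dr$, and its area is at most $n$. Put $X=\partial_r$ and $Y=\partial_z$.

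A *section* is a family of $\mathcal H$-valued functions $\phi_m$ on the strips, Lipschitz on each cylinder. It must vanish at the bottom of strip $0$ and the top of strip $n-1$, and must satisfy

$$\phi_m(z,\text{top})=U(z)\,\phi_{m+1}(R_{b_m}\sigma z,0) \tag{7}$$

whenever $z$ is not an endpoint of an arc. For any bounded measurable family, define

$$\Lambda(\phi)=\sum_m\iint\frac{\langle\phi_m(z,r),f(x(z))\rangle}{\pi(x(z))}\,dz\,dr .$$

For $\tau=\theta+i\eta$ with $\eta>0$, define the energy of a section by

$$\mathcal D_\tau(\phi)=\eta^{-1}\|(X+\theta Y)\phi\|_2^2+\eta\|Y\phi\|_2^2 .$$

**Lemma.** *There is a non-negative harmonic function $\Psi$ on the upper half-plane such that*

$$|\Lambda(\phi)|^2\le\Psi(\tau)\,\mathcal D_\tau(\phi) \tag{8}$$

*for every section $\phi$ and every $\tau$, and*

$$\int_0^1\Psi(\theta+i\eta)\,d\theta\le Cn\|f\|_*^2\qquad(0<\eta\le1/2). \tag{9}$$

*Step 1: an integration by parts.* On each cylinder,

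$$\iint\big(\langle X\phi,Y\phi\rangle-\langle Y\phi,X\phi\rangle\big)\,dz\,dr=\Big[\int\langle\phi,Y\phi\rangle\,dz\Big]_{\text{bottom}}^{\text{top}}.$$

For $\phi$ smooth in $z$, this follows by differentiating the bracket in $r$ and integrating by parts in $z$. The Lipschitz case follows by mollifying in $z$.

On each arc, the gluing is a translation and $U$ is a constant unitary. So the boundary terms cancel when we sum over cylinders, and $\langle X\phi,Y\phi\rangle_{L^2}$ is real. Writing $D_\pm=X\pm iY$, we obtain

$$\|(X+\tau Y)\phi\|_2^2=\eta\,\mathcal D_\tau(\phi),\qquad \|D_+\phi\|_2^2=\|D_-\phi\|_2^2=\|X\phi\|_2^2+\|Y\phi\|_2^2. \tag{10}$$

*Step 2: the case $\tau=i$.* Let $\bar\phi_m(x)$ be the mean of $\phi_m$ over cylinder $x$, and let $d_m$ be the $L^2$ norm of $(X\phi,Y\phi)$ on strip $m$. Set both to zero for $m=-1$ and $m=n$.

The trace and Poincaré inequalities on a cylinder, rescaled by $\pi(x)\le1$, show that the top and bottom values of $\phi_m$ are within $Cd_m$ of $\bar\phi_m$ in $L^2(Z)$. By (7) and the vanishing at the two ends, the function

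$$z\mapsto\bar\phi_m(x(z))-U(z)\,\bar\phi_{m+1}(x(\sigma z))$$

has $L^2$ norm at most $C(d_m+d_{m+1})$, for $-1\le m\le n-1$.

Sum these functions over $m$, and put $\xi=\sum_m\bar\phi_m$. This gives $\mathcal E(\xi)^{1/2}\le C\sum_md_m\le C\sqrt n\,\|D_+\phi\|_2$. Since $\Lambda(\phi)=\sum_x\pi(x)\langle\xi(x),f(x)\rangle$, we have

$$|\Lambda(\phi)|\le C\sqrt n\,\|f\|_*\|D_+\phi\|_2 .$$

There is therefore an $\mathcal H$-valued $L^2$ function $w$ with $\Lambda(\phi)=\langle D_+\phi,w\rangle$ for all sections, and $\|w\|_2^2\le Cn\|f\|_*^2$.

*Step 3: general $\tau$.* By (10), the rule $BD_+\phi=D_-\phi$ defines an isometry on the closure of the range of $D_+$. Extend it by zero on the orthogonal complement, so that $\|B\|\le1$. Put

$$a=\frac{1-i\tau}2,\qquad\zeta=-\frac{1+i\tau}{1-i\tau},\qquad g=(1-\bar\zeta B^*)^{-1}w .$$

Here $1-|\zeta|^2=\eta/|a|^2>0$, so the inverse exists. Also $X+\tau Y=a(1-\zeta B)D_+$ on sections. Hence $\Lambda(\phi)=a^{-1}\langle(X+\tau Y)\phi,g\rangle$, and (10) gives

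$$|\Lambda(\phi)|^2\le(1-|\zeta|^2)\|g\|_2^2\,\mathcal D_\tau(\phi).$$

Define $\Psi(\tau)=\mathrm{Re}\langle(1+\bar\zeta B^*)(1-\bar\zeta B^*)^{-1}w,w\rangle$. This is the real part of an antiholomorphic function, so it is harmonic. Substituting $w=(1-\bar\zeta B^*)g$ gives

$$\Psi(\tau)=\|g\|_2^2-|\zeta|^2\|B^*g\|_2^2\ \ge\ (1-|\zeta|^2)\|g\|_2^2,$$

which proves (8).

Finally, $\Psi(i)=\|w\|_2^2$. Since $\Psi$ is non-negative and harmonic, $\Psi(i)$ is at least the Poisson integral of its values on the line $\mathrm{Im}\,\tau=\eta$. For $\eta\le1/2$, the Poisson kernel is bounded below on $0\le\theta\le1$ by a positive absolute constant. This proves (9). ∎

## Appendix B: Proof that a large error gives a section with small energy

This appendix completes the proof of Theorem 4. We have $\|A_n\|\le\|f\|_\infty$. In case (b), taking $\xi=f$ also shows that $\|f\|\le2\|f\|_*$. So we may assume that $n$ is large enough that $K=\lfloor(\log_2n)/4\rfloor\ge256$. Put $\epsilon=K^{-1/2}$. An integer $J\in[1,K]$ will be chosen later.

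*Step 1: a function that records the error.* Fix $\theta$. At the point $z_m$ on the top of strip $m$, let $h$ equal $W_m^{-1}A_n/\|A_n\|$, or zero if $A_n=0$. This is well defined because $z_0\mapsto z_m$ is a bijection. Extend $h$ down each cylinder so that it is constant in the direction $X+\theta Y$.

Crossing a strip in this direction applies $R_\theta$, so $h$ satisfies (7). Also $\|h\|\le1$. Since $z_0\mapsto z_m$ preserves length,

$$\Lambda(h)=n\int_Z\|A_n\|\,dz_0. \tag{11}$$

*Step 2: smoothing.* For each integer $k$ with $K<k\le2K$, put

$$\ell_j=2^{-k-j}/N,\qquad\rho_j=2^{-j}(\epsilon/N)^{1/2},\qquad\eta=4^{-k}/(N\epsilon).$$

Then $\ell_j=\rho_j\sqrt\eta$ and $1/(Nn)\le\eta\le1/2$.

Fix a smooth probability density $\kappa$ supported in $(-1,1)$. Let $h_j$ be the convolution of $h$, in the variable $z$, with $\ell_j^{-1}\kappa(\cdot/\ell_j)$. It is smooth on each cylinder, with $(X+\theta Y)h_j=0$ and $\Lambda(h_j)=\Lambda(h)$. It satisfies (7) at points more than $\ell_j$ from the endpoints of their arc. Define

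$$q_j=\ell_j^2\|Yh_j\|^2+\ell_j^2\|Yh_{j+1}\|^2+\|h_j-h_{j+1}\|^2 .$$

Then $q_j\le C$ everywhere.

For each real $t$, the sum of $|\ell t\,\hat\kappa(\ell t)|^2+|\hat\kappa(\ell t)-\hat\kappa(\ell t/2)|^2$ over a dyadic sequence of $\ell$ is at most $C$. Since $h$ does not depend on $k$, Parseval's identity on each horizontal circle gives, for every fixed $j$,

$$\frac1K\sum_k\rho_0^{-2}\!\int q_j\ \le\ \frac{CNn}{\epsilon K}\ =\ CNn\epsilon. \tag{12}$$

*Step 3: repairing the gluing.* Give the surface the flat metric in which $\eta^{-1/2}(X+\theta Y)$ and $\eta^{1/2}Y$ are orthonormal. Its area element is $dz\,dr$, and $\mathcal D_{\theta+i\eta}(\phi)=\int|\nabla\phi|^2$.

Mark the $Nn$ endpoints of arcs on the tops of the strips, and let $d$ be the distance to the marked set. Away from marked points the surface is flat, with straight boundary. A shortest path from the marked set is therefore a straight segment. It starts in one of at most $2Nn$ half-discs, located at the arc endpoints on the tops and bottoms of strips. Hence

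$$\text{area}\{d\le\rho\}\le4Nn\rho^2\quad\text{for all }\rho>0. \tag{13}$$

Let $t=m+r/\pi(x(z))$ on strip $m$, and define

$$\lambda=\min\Big(1,\frac t{\sqrt n},\frac{n-t}{\sqrt n}\Big),\qquad \nu=\min\Big(J,\max\Big(0,\log_2\frac{2\rho_0}d\Big)\Big),\qquad \phi=\lambda\Big(1-\frac\nu J\Big)h_\nu .$$

For non-integer $\nu$, $h_\nu$ is defined by linear interpolation between consecutive $h_j$.

If $j\le\nu<j+1\le J$, then $d>\rho_j$. At such a point on the top of a strip, the arc endpoints are more than $\ell_j$ away in the coordinate $z$, so $h_j$ and $h_{j+1}$ both satisfy (7). If $\nu=J$, then $\phi=0$. The functions $\lambda$ and $\nu$ are Lipschitz and agree across the gluings. Thus $\phi$ is a section.

We have $\phi=h_0$ wherever $\lambda=1$ and $d\ge2\rho_0$. By (13), and since $\sqrt n\le n\epsilon$,

$$|\Lambda(\phi)-\Lambda(h)|\le Cn\epsilon\,\|f\|_\infty/\min_x\pi(x). \tag{14}$$

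*Step 4: the energy.* The time cutoff contributes $\int|\nabla\lambda|^2=2M/(\eta\sqrt n)\le2MN\sqrt n$.

On the shell $\rho_j<d\le2\rho_j$, where $0\le j<J$, we have $|\nabla\nu|\le C/\rho_j$ and $|\nabla h_j|^2+|\nabla h_{j+1}|^2\le\rho_j^{-2}q_j$. Therefore, almost everywhere on this shell,

$$|\nabla\phi|^2\le C|\nabla\lambda|^2+C\rho_j^{-2}(J^{-2}+q_j).$$

Where $d>2\rho_0$, we have $|\nabla\phi|^2\le C|\nabla\lambda|^2+C\rho_0^{-2}q_0$. Integrating and using (13) gives

$$\mathcal D_{\theta+i\eta}(\phi)\le C\Big(MN\sqrt n+\frac{Nn}J+\rho_0^{-2}\!\int q_0+\sum_{j<J}I_j\Big),\qquad I_j=\rho_j^{-2}\!\int_{d\le2\rho_j}q_j. \tag{15}$$

Let $\Delta$ be the average of the right side of this inequality over $\theta$ and $k$. Combine (8), (11), and (14), average over $\theta$ and $k$, and apply the Cauchy–Schwarz inequality with (9). The result is

$$E\|A_n\|\le C\|f\|_*(\Delta/n)^{1/2}+C\epsilon\,\|f\|_\infty/\min_x\pi(x). \tag{16}$$

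*Step 5: part (a).* We have $I_j\le4^j\rho_0^{-2}\int q_j$, so by (12) its average is at most $C4^jNn\epsilon$. Take $J=\lfloor(\log_2K)/8\rfloor$, which gives $4^J\epsilon\le K^{-1/4}$. Since $M\le N$, we obtain $\Delta\le CN^2n/\log K$. Now (16) proves part (a).

*Step 6: part (b).* Here $M=1$ and $N=Q$. Label each line of slope $\theta$ by its value $v=z_0$. In the coordinates $(v,t)$, the surface is $(\mathbb R/\mathbb Z)\times[0,n]$, with metric $dv^2/\eta+\eta\,dt^2$. The marked points are

$$\big(c/Q-b_0-\cdots-b_{m-1}-m\theta,\ \ m+1\big),\qquad 0\le c<Q,\quad 0\le m<n .$$

Fix $j<J$, and put $G=2\rho_0^2/\ell_j$, so that $G\le2\epsilon n^{3/4}$. Centre two boxes at each marked point, both with half-width $2\ell_j$ in $v$. The *tall* box has half-height $G$, and the *short* box has half-height $4^{-j}G$. The short boxes cover $\{d\le2\rho_j\}$, and each has area at most $16\rho_j^2$.

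Call a marked point *good* if its tall box lies within $0\le t\le n$, and no other marked point is within both $4\ell_j$ of it in $v$ and $2G$ of it in $t$. Tall boxes of good points are disjoint.

The function $q_j(v,t)$ is constant in $t$ within a strip. It is also unchanged across a gluing with no marked point within $\ell_j$ of $v$, since all the vectors involved are multiplied by the same unitary. So $q_j$ does not depend on $t$ within the upper half, or within the lower half, of a good point's tall box. Its integral over the short box is therefore $4^{-j}$ times its integral over the tall box. It follows that

$$I_j\le\rho_0^{-2}\!\int q_j+C\cdot\#\{\text{marked points that are not good}\}.$$

We count these points on average over $\theta$.

- At most $Q(2G+2)\le CQn\epsilon$ marked points are too near the ends.
- Points on the same level are at least $1/Q>4\ell_j$ apart.
- For points on different levels, the difference in $v$ is a constant plus a non-zero integer multiple of $\theta$, and so is uniform. A given point thus has a forbidden neighbour with probability at most $4GQ\cdot8\ell_j=64\epsilon$.

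Together with (12), this shows that the average of $I_j$ is at most $CQn\epsilon$. Hence $\Delta\le CQn(n^{-1/2}+J^{-1}+J\epsilon)$. Taking $J=\lfloor K^{1/4}\rfloor$ gives $\Delta\le CQnK^{-1/4}$, and (16) proves part (b). ∎

## Appendix C: Proof of the results on streams for finite chains

*Theorem 2(a).* Assume $\pi(f)=0$, and use the coordinate $z=\pi(x)u$ on circle $x$. With $s_m=0$, equations (1) and (2) translate an arc of length $\pi(x)T(x,x')$ on circle $x$ onto an arc on circle $x'$. These arcs partition $Z$, as do their images. We are therefore in the setting of Section 5, with $\mathcal H=\mathbb C$ and $U=1$. Moreover,

$$\mathcal E(\xi)=\sum_{x,x'}\pi(x)T(x,x')|\xi(x)-\xi(x')|^2\ge2\gamma\,\mathrm{Var}_\pi(\xi), \tag{17}$$

so $\|f\|_*^2\le\mathrm{Var}_\pi(f)/(2\gamma)$. Theorem 4(a) gives the bound when $x_0$ is drawn from $\pi$. Fixing $x_0$ multiplies it by at most $1/\pi(x_0)$.

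*Theorem 2(b).* Again let $\pi(f)=0$, and start from the invariant distribution. Let $g(s_0,\ldots,s_{L-1})=E|\bar f_L|$. This function is continuous on the torus, because translation is continuous in $L^1$. Comparing $\bar f_n$ with the average of its overlapping windows, and using invariance, gives

$$E|\bar f_n|\le\frac1n\sum_{m<n}g(s_m,\ldots,s_{m+L-1})+\frac{2L\|f\|_\infty}n. \tag{18}$$

For a continuous function $\chi$ on the torus, let $\chi^\circ(s)=\int_0^1\chi(s_0+\theta,\ldots,s_{L-1}+\theta)\,d\theta$. The averages of $\chi-\chi^\circ$ over the blocks of the stream tend to zero. Indeed, for a character whose frequencies sum to zero, $\chi^\circ=\chi$. For any other character, $\chi^\circ=0$ and (4) applies. The general case follows by uniform approximation.

By part (a), $g^\circ\le C_{T,f}(\log\log L)^{-1/2}$ everywhere. Let $n\to\infty$ in (18), and then let $L\to\infty$. As before, we may fix $x_0$.

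*Theorem 2(c).* Suppose some non-constant coefficient is irrational, and let $\alpha m^d$ be the highest term with such a coefficient. In $\sum_jk_js_{m+j}$, the coefficient of $m^d$ is $\alpha\sum_jk_j$ plus a rational number. Weyl's equidistribution theorem for polynomials then gives (4).

Otherwise the stream is periodic modulo one, so it remains to show that a stream with period $p$ is not universal. Choose representatives $s_m\in[-1/2,1/2]$, indexed modulo $p$, and put $a_m=1/3+s_{m-1}/2$ and $a_m'=1/3-s_m/2$. Take states $(l,m)\in\{1,2,3\}\times\mathbb Z/p\mathbb Z$, ordered first by $l$. Move from $(l,m)$ to $(l',m+1)$ with probability given by entry $(l,l')$ of

$$\begin{bmatrix}\frac34(1-a')(1-a)&a'&\frac34(1-a')(\frac13+a)\\[2pt] a&\frac13&\frac23-a\\[2pt] \frac34(\frac13+a')(1-a)&\frac23-a'&\frac34(\frac13+a')(\frac13+a)\end{bmatrix},\qquad a=a_m,\ a'=a_m'.$$

This matrix is positive and doubly stochastic, so the chain is irreducible and $\pi$ is uniform.

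If $x_m=(2,m)$ and $u_m=a_m+v$ with $0\le v<1/3$, then $x_{m+1}=(2,m+1)$ and $u_{m+1}=s_m+a_m'+v=a_{m+1}+v$. Starting from $(2,0)$, the run therefore stays forever in the states with $l=2$ with probability $1/3$. These states have total probability only $1/3$ under $\pi$, so the stream is not universal. ∎

## Appendix D: Proof of the results for the quadratic sequence

*Theorem 3.* We may assume the Hilbert space is complex and separable. Use the setting of Theorem 4(b), with $U(z)=V_{\lfloor Q\{z\}\rfloor}$, so that $\mathcal E(\xi)=Q^{-1}\sum_c\|\xi-V_c\xi\|^2$.

Every vector $\psi-V_c^*\psi$ has finite $\|\cdot\|_*$, and these vectors span a dense subspace of $\ker\Pi$. The averages in (5) are contractions that fix the range of $\Pi$. So it suffices to show that they tend to zero when $\|f\|_*<\infty$.

Let $g(v,\theta)$ be the value of $\|A_L\|$ when $z_j=v+j\theta+\alpha j^2$, which corresponds to $b_j=\alpha(2j+1)$. By Theorem 4(b),

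$$\iint g\le CQ^{1/2}\|f\|_*(\log L)^{-1/8}.$$

Since $\alpha(m+j)^2=\alpha m^2+2\alpha mj+\alpha j^2$, splitting into overlapping windows and using unitarity bounds the norm of the average in (5) by

$$\frac1n\sum_{m<n}g(\alpha m^2,2\alpha m)+\frac{2L\|f\|}n. \tag{19}$$

The function $g$ is at most $\|f\|$. It is locally constant off at most $QL$ closed lines of the form $v+j\theta=\text{constant}$, with $0\le j<L$, so it is Riemann integrable. By Weyl's theorem, $(\alpha m^2,2\alpha m)$ is equidistributed on the torus. Letting $n\to\infty$ and then $L\to\infty$ proves (5).

For badly approximable $\alpha$, Weyl's inequality and the Erdős–Turán–Koksma inequality (Kuipers and Niederreiter, 1974) show that the first $n$ of these points have discrepancy at most $C_\alpha n^{-c}$ with respect to rectangles, for some $c\in(0,1)$.

Divide the torus into squares of side $L^{-3}$. Each line meets at most $CL^4$ squares, so the squares on which $g$ is not constant have total area at most $CQ/L$. The first term of (19) thus exceeds $\iint g$ by at most

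$$\|f\|\min\big(1,\ CQ/L+C_\alpha L^6n^{-c}\big).$$

With $L=\lfloor n^{c/7}\rfloor$, this is at most $C_\alpha\|f\|(Q/L)^{1/2}$. Since $\|f\|\le2\|f\|_*\le2S$, the stated rate follows for large $n$. Enlarging $C_\alpha$ covers the remaining $n$.

*Theorem 1.* On the finite extended space, let $\sigma$ be the transition with $s=0$, and let $R$ add $1/Q$ to $u$. Under (3), transition $m$ is $R^{c_{m+1}-c_m}\sigma$, and $c_0=0$. If $\omega_m$ is the extended state, then $R^{-c_m}\omega_m$ has the same $x$ component and evolves by the maps $R^{-c_m}\sigma R^{c_m}$. So $\bar f_n$ is the average in (5), with $V_c\xi=\xi\circ R^{-c}\sigma R^c$.

Let $\bar\xi(x)$ be the mean of $\xi$ over $u$. For independent uniform $c$ and $\omega$, Jensen's inequality in $c$ and (17) give

$$\frac1Q\sum_c\|\xi-V_c\xi\|^2=E|\xi(R^{-c}\omega)-\xi(R^{-c}\sigma\omega)|^2\ge E|\bar\xi(x(\omega))-\bar\xi(x(\sigma\omega))|^2\ge2\gamma\,\mathrm{Var}_\pi(\bar\xi).$$

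Theorem 3 therefore applies to $f-\pi(f)$ with $S^2=\mathrm{Var}_\pi(f)/(2\gamma)$, and the limit is zero. On a finite space, convergence in norm implies convergence at every point.

*The Corollary.* Apply Theorem 3 on $L^2(\mu)$, with $V_0\xi=\xi\circ\sigma$ and $V_1\xi=\xi\circ R_\beta\sigma$. A function fixed by both is invariant under $R_\beta$. Since $\beta$ is irrational, it is then invariant under every $R_s$. So $\Pi$ projects onto the functions invariant under all the maps $R_s\sigma$. By the random ergodic theorem, $\Pi f$ is also the limit with an independent uniform stream.

Let $\bar V\xi=\int_0^1\xi\circ R_s\sigma\,ds$. By strict convexity of the norm and continuity in $s$, the fixed vectors of $\bar V$ are exactly the range of $\Pi$. The mean ergodic theorem then gives $\Pi f=\lim n^{-1}\sum_{m<n}\bar V^mf$.

If $f$ depends only on $x$, then $\bar V^mf(\omega)=(T^{m-1}f)(x(\sigma\omega))$ for $m\ge1$. When $T$ is ergodic, the limit is therefore $\pi(f)$. All these averages are contractions on $L^1$, so the conclusions extend from $L^2$ to $L^1$. ∎
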